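# The Adjacent-Only Quadratic Minimum Spanning Tree Problem with Random Costs

Claude

*Autonomous unpublished manuscript*

This article determines the cost and the degrees of an optimal adjacent-only quadratic spanning tree of the complete graph with independent random costs. Suppose that the costs of edges and of pairs of adjacent edges are uniform on $[0,1]$. Then, with high probability, the optimal value is $2e^{-1/2}n^{1/2}-\sqrt2\,e^{-3/4}n^{1/4}+O(n^{7/32})$, and the optimal tree has $(1+o(1))(4e)^{-1/4}n^{3/4}$ leaves. Corresponding formulas hold for uniform or exponential costs whenever the ratio of pair costs to edge costs is bounded and is large compared with $1/n$. On the $[0,1]$ instances, the leveling bound of Assad and Xu is $O(\log n)$ for every choice of its parameters.

## 1. INTRODUCTION

Consider the complete graph $K_n$. Each edge $i$ carries a direct cost $b_i$, and each unordered pair $\{i,j\}$ of adjacent edges carries an intercost $a_{\{i,j\}}$. We refer to the edges and the adjacent pairs of a forest $F$ as its *items*, and write $z(F)$ for their total cost. The adjacent-only quadratic minimum spanning tree problem of Assad and Xu [2] is

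$$\text{(AQMST)}\qquad z^*=\min\{z(T)\mid T\text{ is a spanning tree of }K_n\}.\tag{1}$$

Its complexity is studied further in [3], and exact algorithms appear in [13].

Assad and Xu proved hardness by observing that, when all intercosts are equal and positive and there are no direct costs, Hamiltonian paths are cheaper than all other trees. They then tested their algorithms on complete graphs with *random* costs. Such costs act in two opposite directions. Each branching adds an intercost, which favors paths. But trees that branch are far more numerous than paths, so they offer more chances of a lucky draw. How much does the optimal tree branch, and what does it gain by doing so?

We answer both questions for continuous versions of these test problems. For fixed cost distributions, the optimal value has order $n^{1/2}$ and the optimal tree has order $n^{3/4}$ leaves. Branching accounts exactly for the second term in the expansion of the optimal value. We obtain all three constants.

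For linear costs uniform on $[0,1]$, Frieze [8] showed that the cost of the minimum spanning tree tends to $\zeta(3)$, and Wästlund [15] found the limit for the traveling salesman problem. When all pairs interact, as in the random quadratic assignment problem, all feasible solutions have asymptotically the same cost [7]. The AQMST lies between these cases, and we know of no earlier asymptotic analysis of it.

The closest results concern tight Hamilton cycles in random hypergraphs, where a constraint is placed on consecutive vertices of a cycle. Dudek and Frieze [4] and Narayanan and Schacht [12] showed by second moment arguments that the threshold is asymptotically the first moment value $e/n$. The general theorem of Frankston, Kahn, Narayanan, and Park [6] bounds random minimum weights up to a constant factor. Neither approach as it stands can detect branching, which changes $z^*$ only by a factor $1-o(1)$.

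Our proof borrows the planting argument of Mossel, Niles-Weed, Sun, and Zadik [11], which builds on [1]. It also uses the familiar plan of finding an almost complete solution and then patching it; see Larsson Danielsson [9]. The work lies in carrying out both steps with an error below the second term.

Section 2 states the results, and Section 3 proves the lower bounds. Section 4 finds a cheap spanning forest, which Section 5 turns into a tree. Section 6 compares the optimum with the leveling bound of [2].

## 2. COST AND SHAPE OF THE OPTIMAL TREE

In this section, we specify the model and state the two main theorems. All costs are independent and nonnegative. For some $A,B>0$, which may depend on $n$, they satisfy

$$1-e^{-x/B}\le\Pr\{b_i\le x\}\le \frac xB,\qquad 1-e^{-x/A}\le\Pr\{a_{\{i,j\}}\le x\}\le \frac xA\qquad(x\ge0).\tag{2}$$

This includes the uniform distributions on $[0,B]$ and $[0,A]$, and the exponential distributions with means $B$ and $A$. We assume that

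$$A=O(B),\qquad \lambda=nA/B\to\infty,\tag{3}$$

and put

$$z_0=2\sqrt{ABn/e},\qquad \theta=(4e\lambda)^{-1/4}.$$

The abbreviation w.h.p. means "with probability tending to 1."

**THEOREM 1:** Under (2) and (3), w.h.p.

$$z^*=z_0\bigl(1-\theta+O(\theta^{9/8})\bigr).$$

Moreover, w.h.p. every optimal tree has $(1+O(\theta^{1/16}))\theta n$ leaves, $(1+O(\theta^{1/16}))\theta n$ vertices of degree 3, and $O(\theta^{9/8}n)$ vertices of higher degree.

Taking $A=B=1$ gives the formulas in the abstract. The next result gives the price of having too few or too many leaves.

**THEOREM 2:** Assume (2) and (3), and fix $\alpha>0$. Among trees whose number of leaves is within $\theta^{9/8}n$ of $\alpha\theta n$, the minimum cost is w.h.p.

$$z_0\bigl(1-\alpha(1-\log\alpha)\,\theta+O(\theta^{9/8})\bigr).$$

Also, w.h.p. every Hamiltonian path costs at least $z_0(1-O(n^{-1}\log n))$.

In Sections 3–5 we multiply all costs by $2n/z_0$. With $\varepsilon=2\theta^2$, we then have

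$$A=1/\varepsilon,\qquad B=en\varepsilon,\qquad z_0=2n.\tag{4}$$

By (3), $\theta\to0$ and $\theta^4n$ is bounded away from zero. Hence $\min(A,B)\to\infty$, and

$$\log n,\quad n/A,\quad n/B\quad\text{are all }O(\theta^2n).\tag{5}$$

Constants may depend on $\alpha$ and on the bound in (3), and $n$ is always taken large.

## 3. A LOWER BOUND FOR THE RANDOM AQMST

In this section, we bound the cost of a tree in terms of its degrees $d_v$. Let $\ell(T)$ be the number of leaves of $T$, and let $H(T)$ be the sum of those degrees that are at least 4.

**LEMMA 1:** Let $\gamma=\gamma(n)$ be bounded. Then w.h.p. every spanning tree $T$ satisfies

$$z(T)\ge 2n-2\theta ne^{\gamma/2}+\gamma\,\ell(T)+H(T)-O(\log n).$$

Also, w.h.p. every Hamiltonian path costs at least $2n-O(\log n)$.

**PROOF:** By (2), $Ee^{-b}\le1/B$ for a direct cost and $Ee^{-a}\le\varepsilon$ for an intercost. A tree has

$$\sum_v\binom{d_v}2=n-2+\sum_v\binom{d_v-1}2$$

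adjacent pairs, and there are $(n-2)!/\prod_v(d_v-1)!$ trees with given degrees. Put $y_1=e^\gamma$, $y_2=y_3=1$, and $y_d=e^d$ for $d\ge4$. Then

$$E\sum_Te^{-z(T)+\gamma\ell(T)+H(T)}\le(en)^{1-n}\varepsilon^{-1}(n-2)!\,[\zeta^{n-2}]\,\Phi(\zeta)^n,\qquad 
\Phi(\zeta)=\sum_{i\ge0}y_{i+1}\,\varepsilon^{\binom i2}\frac{\zeta^i}{i!}.$$

The coefficient is at most $\zeta^2(\Phi(\zeta)/\zeta)^n$ for any $\zeta>0$. Choose $\zeta=e^{\gamma/2}/\theta$. For $i\ge3$, the $i$th term of $\Phi(\zeta)/\zeta$ is at most $(C\theta)^{(i-1)^2}$. Therefore

$$\Phi(\zeta)/\zeta=1+2\theta e^{\gamma/2}+O(\theta^4)\le\exp(2\theta e^{\gamma/2}).$$

The expectation is thus at most $n^{O(1)}\exp(-2n+2\theta ne^{\gamma/2})$, and Markov's inequality gives the first claim. For paths, the expected sum of $e^{-z(T)}$ is at most $n!\,(en)^{1-n}\varepsilon^{-1}=n^{O(1)}e^{-2n}$. ∎

## 4. A CHEAP SPANNING FOREST

In this section, we find a forest with few components whose cost nearly meets the lower bound. By (2), costs are stochastically largest when they are exponential. We therefore assume exponential costs until the construction is complete.

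Fix $\alpha>0$ and define

$$k=\lfloor\alpha\theta n\rfloor,\qquad \sigma=k/n,\qquad M=\lceil\log^2\theta\rceil,\qquad K=\lceil M^2\theta^2n\rceil,$$

$$L=2n-2k\log(e\theta/\sigma)+\theta^{4/3}n.$$

Let $\mathcal T_k$ consist of the spanning trees with maximum degree 3 and exactly $k$ vertices of degree 3. We call these *branch vertices*. Each such tree has $k+2$ leaves and $N=2n-3+k$ items. Note that $L/N=1+O(\theta)$.

Let $\mathcal S\subseteq\mathcal T_k$ consist of the trees whose branch vertices are pairwise at distance at least $M$. This spacing loses little in the first moment, and it controls the second. Call $T\in\mathcal S$ *good* if $z(T)\le L$.

### The Expected Number of Good Trees

Counting by degrees gives

$$|\mathcal T_k|=\frac{n!}{k!\,(k+2)!\,(n-2k-2)!}\cdot\frac{(n-2)!}{2^k}.$$

A member of $\mathcal T_k$ is specified by three pieces of data: the tree obtained by suppressing its vertices of degree 2, an ordering of those vertices, and a composition of $n-1$ into $2k+1$ positive path lengths. The proportion of compositions with all parts at least $M$ is

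$$\binom{n-2-(M-1)(2k+1)}{2k}\Big/\binom{n-2}{2k}=e^{-O(M\theta^2n)}.$$

By Stirling's formula,

$$|\mathcal S|=(n-2)!\left(\frac{e^2}{2\sigma^2}\right)^ke^{O(M\theta^2n)}.\tag{6}$$

All members of $\mathcal S$ have the same probability $p$ of being good. Integrating the density over a simplex and using (5), we get

$$p=p_0\,e^{-O(\theta^2n)},\qquad p_0=\frac{L^N}{N!\,B^{n-1}A^{n-2+k}}.$$

Now $\log(L^N/N!)=L+O(\theta^2n)$ and $B^{n-1}A^{n-2+k}=(en)^{n-1}\varepsilon^{1-k}$. The expected number of good trees is consequently

$$\mu=|\mathcal S|\,p=\exp\bigl(\theta^{4/3}n+O(M\theta^2n)\bigr).\tag{7}$$

### Two Counting Lemmas

**LEMMA 2:** Let $T\in\mathcal S$. A subtree with $r$ edges contains at most $1+r/M$ branch vertices of $T$. For fixed $\delta>0$, the number of such subtrees containing a given vertex is at most $C_\delta e^{\delta r}$.

**PROOF:** If the subtree contains a branch vertex of $T$, root it there. Every other branch vertex is joined to its nearest branch ancestor by a path of at least $M$ edges. These paths are edge-disjoint, which proves the first claim.

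Now explore the subtree from the given vertex. There are at most three initial directions, and two further directions at each branch vertex reached. For each direction, record how many edges the subtree uses before it stops or reaches a branch vertex. The subtree is determined by this list of $J=5+2\lfloor r/M\rfloor$ nonnegative integers (padded with zeros), whose sum is $r$. There are at most $e^{\delta r/2}(1-e^{-\delta/2})^{-J}$ such lists. Since $M\to\infty$, the second claim follows. ∎

For a spanning forest $F$ of maximum degree at most 3, we use the following notation. It has $r$ edges, $h$ vertices of degree 3, and $t=n-r$ components. Of these components, $j$ are *nontrivial*, meaning that they contain an edge. A nontrivial component $Q$ has $r_Q$ edges and $h_Q$ vertices of degree 3.

**LEMMA 3:** Suppose $t\ge2$. Let $\xi,\zeta>0$ and $\varphi=1+\zeta+\xi\zeta^2/2$. The number of members of $\mathcal T_k$ containing $F$ is at most

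$$(t-2)!\,\zeta^{2-t}\,\xi^{h-k}\varphi^{t+h}(1+\xi\zeta)^r\prod_Q(h_Q+2+\xi\varphi r_Q),$$

where the product is over the nontrivial components.

**PROOF:** We use Cayley's formula in the form (see [10])

$$\sum_{T\supseteq F}\prod_vx_v^{\deg_{T\setminus F}(v)}=\Bigl(\sum_vx_v\Bigr)^{t-2}\prod_{\text{components }Q}\ \sum_{v\in Q}x_v .$$

For the purpose of counting by degrees, a tree containing $F$ may thus be replaced by a root in each component together with a word of $t-2$ vertices. A vertex gains one degree for being a root and one for each occurrence in the word.

Give weight $\xi$ to final degree 3, weight 0 to larger degrees, and weight 1 to smaller ones. Suppose a vertex has degree 1, 2, 3, or 4 once the roots are counted. Its occurrences in the word then have exponential generating function $\varphi$, $1+\xi\zeta$, $\xi$, or $0$, respectively.

An isolated vertex therefore contributes $\varphi$. A nontrivial component has $h_Q+2$ leaves and some number $n_2\le r_Q-1$ of vertices of degree 2. Summing over its root, we see that it contributes

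$$(h_Q+2)\,\varphi^{h_Q+1}\xi^{h_Q}(1+\xi\zeta)^{n_2+1}+n_2\,\varphi^{h_Q+2}\xi^{h_Q+1}(1+\xi\zeta)^{n_2-1}.$$

The total weight of the trees is $(t-2)!$ times the coefficient of $\zeta^{t-2}$ in the product of these contributions. That coefficient is at most $\zeta^{2-t}$ times the value of the product. Each member of $\mathcal T_k$ has weight $\xi^k$, and the lemma follows. ∎

### Pairs of Good Trees

**LEMMA 4:** Let $S=\mu^{-2}\sum\Pr\{T\text{ and }T'\text{ are good}\}$, summed over ordered pairs in $\mathcal S$ with more than $K$ common edges. Then $S\to0$.

**PROOF:** Write $P(T,T')$ for the joint probability. It suffices to prove, uniformly in $T\in\mathcal S$, that

$$\sum_{T':\,|T\cap T'|>K}\frac{P(T,T')}{p}=o(\mu).\tag{8}$$

The term $T'=T$ equals 1. For the other terms, let $F=T\cap T'$. The common items of $T$ and $T'$ are exactly the items of $F$. They comprise $r$ edges and $c=r-j+h$ pairs, for a total of $s=2r-j+h$.

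Bound each density by its value at zero, and integrate over the total cost $x$ of the common items. The volume that arises is

$$\int_0^L\frac{x^{s-1}}{(s-1)!}\left(\frac{(L-x)^{N-s}}{(N-s)!}\right)^2dx=\binom{2N-2s}{N-s}\frac{L^{2N-s}}{(2N-s)!}.$$

Hence

$$P(T,T')\le p_0^2\,B^rA^cL^{-s}\,4^{N-s}\frac{N!^2}{(2N-s)!}.\tag{9}$$

We distinguish two ranges of $t$, separated by a constant $u_0\in(0,1)$ that is chosen in the first case.

*Case 1: $2\le t\le u_0n$.* Since $F$ omits $t-1$ edges of $T$, we have $k-h\le2t$. Thus $N-s=2t-3+j+k-h\le5t$. Using $N!/(2N-s)!\le N^{s-N}$ in (9), we obtain

$$\frac{P(T,T')}p\le e^{O(\theta^2n)}\,(C/n)^t\,\varepsilon^{j+k-h}.\tag{10}$$

Apply Lemma 3 with $\xi=\varepsilon$ and $\zeta=t/k$. Here $\varepsilon\zeta=O(\theta)$, so $\varphi\le1+2\zeta$. It follows that

$$\varphi^h\le e^{2t},\qquad(1+\varepsilon\zeta)^r\le e^t,\qquad(t-2)!\,\zeta^{2-t}\varphi^t\le(2t+k)^t.$$

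The numbers $\rho_Q=h_Q+2+\varepsilon\varphi r_Q$ have sum $2j+O(\theta n)$. The inequality $\rho\le\theta^{-1/2}\exp(\theta^{1/2}\rho)$ then gives

$$\prod_Q\varepsilon\rho_Q\le4^t\,\theta^{3j/2}e^{O(\theta^{3/2}n)}.$$

Combining these estimates with (10), we find that the trees $T'$ with $T\cap T'=F$ contribute to (8) at most

$$e^{O(\theta^{3/2}n)}\,2^{-t}x^t\theta^{3j/2},\qquad x=C_0(t+k)/n.\tag{11}$$

The constant $C_0\ge1$ does not depend on $u_0$. Choose $u_0=1/(8C_0)$, so that $x\le1/4$.

The edges of $T\setminus F$ form vertex-disjoint subtrees $R$, with $t-1$ edges in all. We claim that at most $j$ of these contain no leaf of $T$. To see this, root $T$ at a leaf and take a deepest vertex of such an $R$. That vertex has a child, and its edges to children lie in $F$. It is therefore the top vertex of a nontrivial component of $F$, and distinct subtrees $R$ give distinct components.

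Give a subtree $R$ of $T$ the weight $x^{|E(R)|}$, multiplied by $\theta^{3/2}$ if $R$ contains no leaf of $T$. For fixed $t$, the sum of $x^{t-1}\theta^{3j/2}$ over $F$ is at most $\prod_R(1+\text{weight}(R))$. By Lemma 2 with $e^\delta=2$, this product is at most

$$\exp O(kx+\theta^{3/2}n)=\exp O(\theta t+\theta^{3/2}n).$$

The factor $2^{-t}$ in (11) now allows us to sum over $t$. Case 1 contributes $\exp O(\theta^{3/2}n)$, which is $o(\mu)$ by (7).

*Case 2: $t>u_0n$ and $r>K$.* Define

$$\psi(y)=(1-y)\log4-(2-y)\log(2-y),\qquad0\le y\le1.$$

Stirling's formula turns (9) into

$$P(T,T')\le n^{O(1)}p_0^2\,B^rA^c\left(\frac N{eL}\right)^se^{N\psi(s/N)}.$$

We have $B^rA^c=(en)^r\varepsilon^{j-h}$. Also $\psi(0)=0$ and $|\psi'|\le1$, so $N\psi(s/N)=2n\psi(r/n)+O(\theta r+j+h)$. Therefore

$$\frac{P(T,T')}{p^2}\le(n/e)^r\,\varepsilon^{j-h}\exp\bigl(2n\psi(r/n)+O(\theta^2n+\theta r+j+h)\bigr).\tag{12}$$

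Apply Lemma 3 with $\xi=2\sigma^2$ and $\zeta=1/\sigma$. Then $\varphi/\zeta=1+\xi\zeta=1+2\sigma$ and $\xi\varphi\le3\sigma$. The number of trees in $\mathcal T_k$ containing $F$ is thus at most

$$(t-2)!\,\sigma^{-2}\left(\frac{e^2}{2\sigma^2}\right)^k(3\sigma)^h\prod_Q3r_Q.$$

Put $u=t/n$, and note that $(t-2)!/(n-2)!\le n^{O(1)}(e/n)^ru^t$. By (6) and (12), the contribution of $F$ to the sum in (8), divided by $\mu$, is at most

$$\exp\bigl(ng(u)+O(\theta r+M\theta^2n)\bigr)\prod_QC\varepsilon\,r_Q\,(C/\theta)^{h_Q},\tag{13}$$

where

$$g(u)=u\log u+2u\log4-2(1+u)\log(1+u).$$

This function vanishes at 0 and at 1, and $g''(u)=(1-u)/(u(1+u))>0$ in between. Hence there is a constant $\eta>0$ such that $ng(u)\le-3\eta r$ for $u\ge u_0$. Since $r>K$, we may bound $e^{ng(u)+O(\theta r)}$ by $e^{-\eta K}\prod_Qe^{-\eta r_Q}$. The sum of (13) over $F$ is then at most

$$\exp\Bigl(-\eta K+O(M\theta^2n)+\sum_QC\varepsilon\,r_Q\,(C/\theta)^{h_Q}e^{-\eta r_Q}\Bigr),$$

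where $Q$ now ranges over all nontrivial subtrees of $T$.

By Lemma 2 with $\delta=\eta/2$, the subtrees with $h_Q=0$ contribute $O(\varepsilon n)$ to the inner sum. Every other subtree contains one of the $k$ branch vertices, and satisfies

$$(C/\theta)^{h_Q}\le(C/\theta)^{1+r_Q/M}\le(C/\theta)\,e^{\eta r_Q/4}.$$

These subtrees contribute $O(k\varepsilon/\theta)=O(\theta^2n)$. The whole expression is therefore at most $\exp(-\eta K+O(M\theta^2n))$, which tends to zero. This proves (8). ∎

### Planting

The next proof adapts the argument of [11]. Put $\tau=4\log(1/\theta)$.

**LEMMA 5:** W.h.p. there is a forest $F$, obtained from a member of $\mathcal S$ by deleting at most $2K$ edges, such that $z(F)\le L$ and every item of $F$ costs less than $\tau$.

**PROOF:** Let $\omega$ be the vector of costs. Choose $T\in\mathcal S$ uniformly and independently of $\omega$. Form $\omega'$ by resampling the items of $T$ from their distribution conditioned on $T$ being good. Let $X(\omega')$ count the trees that are good for $\omega'$, and choose $T'$ uniformly among them.

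Relative to counting measure on trees and the original distribution of costs, $(T,T',\omega')$ has density

$$\frac{\mathbf 1\{T\text{ and }T'\text{ are good for }\omega'\}}{\mu X(\omega')}.$$

For any $\delta>0$, the event $X(\omega')\le\delta\mu$ thus has probability at most $\delta$. The event that $X(\omega')>\delta\mu$ and $|T\cap T'|>K$ has probability at most $S/\delta$. Taking $\delta=\sqrt S$ and using Lemma 4, we get $|T\cap T'|\le K$ w.h.p.

Next consider an item of a fixed tree of total cost $Y$. By the memoryless property, the probability that the item costs at least $\tau$ and $Y\le L$ is at most $\Pr\{Y\le L-\tau\}$. Scaling the simplex by $1-\tau/L$ shows that

$$\frac{\Pr\{Y\le L-\tau\}}{\Pr\{Y\le L\}}\le(1-\tau/L)^Ne^{\tau/\min(A,B)}\le e^{-\tau/2}=\theta^2.$$

The expected number of items of $T$ that cost at least $\tau$ under $\omega'$ is therefore at most $N\theta^2=o(K)$. The same holds for $T'$, because the density above is symmetric.

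Delete from $T'$ the edges of $T$, and also one edge from each item that costs at least $\tau$ under $\omega'$. W.h.p. this removes at most $2K$ edges. No remaining item was resampled, so the remaining forest has the required properties under $\omega$. ∎

## 5. COMPLETING THE FOREST

In this section, we join the components of the forest. Since $K$ is slightly larger than $\theta^2n$, each join must cost appreciably less than $1/\theta$ if the second term of Theorem 1 is to survive. We achieve this by adding two edges and deleting one, in the spirit of Pósa's rotations [14].

Let $F$ be a fixed spanning forest with maximum degree at most 3, at most $2K+1$ components, and $O(\theta n)$ vertices of degree other than 2. Put $q=\lceil A^{2/7}\rceil$. In a rooted forest, $w^+$ denotes the parent of $w$, and $D_w$ is the set consisting of $w$ and its descendants.

### The Repair Procedure

**Step 0:** Root each component at a vertex of degree at most 1. All vertices are unmarked.

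**Step 1:** If the forest is connected, stop. Otherwise let $u$ be the root of a smallest component. Call a vertex $w$ outside this component *eligible* if $w$ and $w^+$ are unmarked and have degree 2, and $|D_w|\le3n/4$. Form $q$ disjoint groups of $\lfloor n/(5q)\rfloor$ eligible vertices.

**Step 2:** For each $w$ in a group, test the edge $uw^+$. Its price is the total cost of the items, at most three, that are created when $uw^+$ replaces $ww^+$. The vertex of least price in each group is its *winner*.

**Step 3:** For each winner $w$, take $\lceil n/5\rceil$ unmarked vertices $y\notin D_w$ of degree 2, other than $w^+$ and the winners. Test each edge $wy$. Its price is the total cost of four items: the edge $wy$, its pair with the edge from $w$ to its child, and its two pairs at $y$. Select the pair $(w,y)$ for which this price is least.

**Step 4:** Delete $ww^+$, and add $uw^+$ and $wy$. Mark $u$ and all winners, and return to Step 1.

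**LEMMA 6:** The procedure produces a spanning tree of maximum degree at most 3, and adds at most $2K$ vertices of degree 3. At most $14K$ items of this tree are not items of $F$. Their expected total cost is $O(K\theta^{-6/7})$.

**PROOF:** Step 4 hangs the component of $u$ from the former parent of $w$, and hangs $D_w$ from a vertex outside $D_w$. It therefore creates no cycle and reduces the number of components by one. Only $u$ and $y$ change degree, and $y$ is the only new vertex of degree 3. The remaining roots stay unmarked and keep degree at most 1. There are at most $2K$ rounds, each creating at most seven items.

Throughout, there are $o(n)$ vertices of degree other than 2, and at most $2K(q+1)=O(M^2\theta^{10/7}n)=o(n)$ marked vertices. At least $n/2$ vertices lie outside the smallest component. The sets $D_w$ with more than $3n/4$ elements are nested, so there are at most $n/4+1$ of them. Thus $n/4-o(n)$ vertices are eligible, and Step 1 can be carried out. Step 3 can be carried out because $|D_w|\le3n/4$.

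We next check independence. At the start of a round, call an edge *new* if it is outside the current forest and both its ends are unmarked. Every edge previously tested or deleted has a marked end. Every item previously inspected consists of a tested edge, possibly paired with an edge that was then in the forest. Hence no item containing a new edge has been inspected.

The edges tested in a round are new. They are also distinct: an eligible $w$ is the only child of $w^+$, no $y$ is a winner, and $u$ is not an end of any edge tested in Step 3. Each item inspected in the round contains exactly one of these edges. The prices are therefore sums of disjoint sets of costs that have not yet been exposed.

Let $Y$ be the sum of one direct cost and $d\le3$ intercosts. Given an integer $R$, put $x=(BA^d/R)^{1/(d+1)}$. If $x=O(\min(A,B))$, then $\Pr\{Y\le x\}\ge c_1/R$ for a constant $c_1>0$. The memoryless property gives $\Pr\{Y>ix\}\le\Pr\{Y>x\}^i$ for integers $i\ge1$. The least of $R$ independent copies of $Y$ thus has mean $O(x)$.

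In Step 2 we may take $d=2$, and $R$ has order $n/q$. Since $AB=en$, this gives $x=O((qA)^{1/3})$. In Step 3, $d=3$ and $R$ has order $qn$, which gives $x=O((A^2/q)^{1/4})$. Both values are $O(A^{3/7})=O(\theta^{-6/7})$, and both are $O(\min(A,B))$ by (3).

Finally, given the outcome of Step 2, the winner selected in Step 3 is uniform among the $q$ winners. Its expected Step 2 price is therefore also $O(\theta^{-6/7})$. Summing over the rounds completes the proof. ∎

**PROOF OF THEOREMS 1 AND 2:** First suppose that the costs $\omega_i$ are exponential. Put $\hat\omega_i=\min(\omega_i,\tau)$. We may generate the costs as

$$\omega_i=\hat\omega_i+\mathbf 1\{\hat\omega_i=\tau\}\,\tilde\omega_i,$$

where $\tilde\omega$ is independent of $\hat\omega$ and has the same distribution as $\omega$. The event in Lemma 5 depends only on $\hat\omega$, so we can choose $F$ as a function of $\hat\omega$.

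Run the repair procedure on $F$ with the costs $\tilde\omega$. Since $\omega_i\le\tau+\tilde\omega_i$, the resulting tree costs at most $L$ plus a nonnegative amount whose expectation is

$$O\bigl(K(\tau+\theta^{-6/7})\bigr)=O(M^2\theta^{8/7}n)=o(\theta^{9/8}n).$$

The tree has $k+O(K)$ vertices of degree 3 and none of higher degree. It thus has $\alpha\theta n+o(\theta^{9/8}n)$ leaves. By Markov's inequality, w.h.p. it costs at most

$$2n-2\alpha(1-\log\alpha)\theta n+O(\theta^{9/8}n).\tag{14}$$

By stochastic domination, such a tree exists w.h.p. for all distributions satisfying (2). Lemma 1 with $\gamma=2\log\alpha$ supplies the matching lower bound. It also contains the claim about paths. This proves Theorem 2.

For Theorem 1, take $\alpha=1$ in (14) and $\gamma=0$ in Lemma 1. This gives the value of $z^*$, and shows that $H(T)=O(\theta^{9/8}n)$ for every optimal tree $T$. Lemma 1 with $\gamma=\pm\theta^{1/16}$ then yields

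$$\gamma\,\ell(T)\le2\theta n(e^{\gamma/2}-1)+O(\theta^{9/8}n)=\gamma\theta n+O(\theta^{9/8}n).$$

The two signs together give $\ell(T)=\theta n+O(\theta^{17/16}n)$. Finally, the number of vertices of degree 3 equals $\ell(T)-2-\sum_{d_v\ge4}(d_v-2)$, and the last sum is at most $H(T)$. ∎

## 6. THE LEVELING BOUND ON RANDOM PROBLEMS

In this section, we return to the original units and examine the lower bound of [2]. Put $a_{ij}=a_{ji}=a_{\{i,j\}}/2$ for adjacent edges, and $a_{ij}=0$ otherwise. For parameters $\pi$, the bound is

$$\mathrm{PB}(\pi)=\min_T\sum_{i\in T}f_i(\pi),\qquad 
f_i(\pi)=b_i-(n-2)\pi_i+\min_{T\ni i}\sum_{j\in T-i}(a_{ij}+\pi_j).$$

The leveling procedure seeks to maximize it over $\pi$.

**THEOREM 3:** Under (2), w.h.p. $\sup_\pi\mathrm{PB}(\pi)=O((A+B)\log n)$.

**PROOF:** Choose a spanning tree $T_i\ni i$ for each edge $i$. Consider the Markov chain that moves from $i$ to a uniformly chosen edge of $T_i$, and let $\nu$ be a stationary distribution. Then $x=(n-1)\nu$ is the average of the incidence vectors of the trees $T_i$, with weights $\nu_i$. Consequently,

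$$\mathrm{PB}(\pi)\le\sum_ix_if_i(\pi)\le\sum_ix_i\Bigl[b_i+\sum_{j\in T_i-i}a_{ij}+\sum_{j\in T_i}\pi_j-(n-1)\pi_i\Bigr].$$

The terms in $\pi$ cancel by stationarity. Hence, for all $\pi$,

$$\mathrm{PB}(\pi)\le\max_i\sum_{j\in T_i}b_j+(n-1)\max_i\sum_{j\in T_i-i}a_{ij}.\tag{15}$$

For $i=uv$, let $T_i$ consist of $uv$, the edge $vy$ whose intercost with $uv$ is least, and a minimum spanning tree of $K_n-u-v$ for the direct costs. Only $vy$ is adjacent to $i$ in $T_i$.

By union bounds, w.h.p. all these least intercosts are at most $4A(\log n)/n$, and all direct costs are at most $3B\log n$. Also, the edges of direct cost at most $4B(\log n)/n$ form a 3-connected graph w.h.p. [5]. Both terms of (15) are then $O((A+B)\log n)$. ∎

For fixed $A$ and $B$, Theorems 1 and 3 show that the leveling bound w.h.p. recovers only a fraction $O(n^{-1/2}\log n)$ of the optimal value.

## 7. CONCLUSION AND FUTURE DIRECTIONS

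Under (2) and (3), the optimal tree of a random AQMST has a vanishing proportion $\theta$ of leaves, and it undercuts every Hamiltonian path by at least about the same proportion $\theta$ of the cost. The relative error in our formula for $z^*$ is $O(\theta^{9/8})$, and we have not tried to make this exponent best possible.

Several cases remain open. Theorems 1 and 2 do not cover bounded $\lambda$, where one expects a limit for $z^*/B$ that connects $\zeta(3)$ with $2\sqrt{\lambda/e}$. They do not cover problems without direct costs. Nor do they apply to costs drawn from a fixed range of integers, as in the experiments of [2], where a positive fraction of all items is free.

For fixed $A$ and $B$, we conjecture that the optimal tree has maximum degree at most 4 w.h.p. The reason is that, in the units of (4), the expected number of stars with five edges whose items all have bounded cost tends to zero. Finally, Lemma 5 proves only that a cheap forest exists. We do not know whether a tree of cost $(1+o(1))z^*$ can be found in polynomial time.

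## REFERENCES

[1] Achlioptas, D., and Coja-Oghlan, A., "Algorithmic Barriers from Phase Transitions," *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008, pp. 793–802.

[2] Assad, A., and Xu, W., "The Quadratic Minimum Spanning Tree Problem," *Naval Research Logistics*, **39**, 399–417 (1992).

[3] Ćustić, A., Zhang, R., and Punnen, A.P., "The Quadratic Minimum Spanning Tree Problem and Its Variations," *Discrete Optimization*, **27**, 73–87 (2018).

[4] Dudek, A., and Frieze, A., "Tight Hamilton Cycles in Random Uniform Hypergraphs," *Random Structures and Algorithms*, **42**, 374–385 (2013).

[5] Erdős, P., and Rényi, A., "On the Strength of Connectedness of a Random Graph," *Acta Mathematica Academiae Scientiarum Hungaricae*, **12**, 261–267 (1961).

[6] Frankston, K., Kahn, J., Narayanan, B., and Park, J., "Thresholds versus Fractional Expectation-Thresholds," *Annals of Mathematics*, **194**, 475–495 (2021).

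[7] Frenk, J.B.G., van Houweninge, M., and Rinnooy Kan, A.H.G., "Asymptotic Properties of the Quadratic Assignment Problem," *Mathematics of Operations Research*, **10**, 100–116 (1985).

[8] Frieze, A.M., "On the Value of a Random Minimum Spanning Tree Problem," *Discrete Applied Mathematics*, **10**, 47–56 (1985).

[9] Larsson Danielsson, J., "A Concentration Inequality for Random Combinatorial Optimisation Problems," arXiv:2407.12672, 2024.

[10] Moon, J.W., *Counting Labelled Trees*, Canadian Mathematical Congress, Montreal, 1970.

[11] Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I., "A Second Moment Proof of the Spread Lemma," arXiv:2209.11347, 2022.

[12] Narayanan, B., and Schacht, M., "Sharp Thresholds for Nonlinear Hamiltonian Cycles in Hypergraphs," *Random Structures and Algorithms*, **57**, 244–255 (2020).

[13] Pereira, D.L., Gendreau, M., and da Cunha, A.S., "Branch-and-Cut and Branch-and-Cut-and-Price Algorithms for the Adjacent Only Quadratic Minimum Spanning Tree Problem," *Networks*, **65**, 367–379 (2015).

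[14] Pósa, L., "Hamiltonian Circuits in Random Graphs," *Discrete Mathematics*, **14**, 359–364 (1976).

[15] Wästlund, J., "The Mean Field Traveling Salesman and Related Problems," *Acta Mathematica*, **204**, 91–150 (2010).
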